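# An exactly unbiased test of relative dependency at the optimal resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a finite-sample test of whether a source variable depends more on one target than on another, with dependence measured by the Hilbert-Schmidt Independence Criterion (HSIC). The existing test rests on a normal limit. That limit says nothing useful when the difference of the HSIC statistics is degenerate, and the worst-case size of the test can tend to one. We give a randomized p-value that is exactly uniform when the two dependencies are equal, and strictly stochastically smaller or larger according to the sign of their difference. This holds for every distribution and every sample size $m\ge4$. The p-value costs $O(m^2)$ operations and gives an asymptotically efficient test. Its resolution adapts to both the first- and second-order variance of the statistic, down to differences of order $m^{-3/2}$, with constants that do not depend on the kernels or the dimension. A lower bound shows that this resolution is minimax optimal.

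## 1 Introduction

When a variable $X$ is related to both $Y$ and $Z$, one often wants to know which relation is stronger. This is harder to calibrate than a test of independence, because equality of two dependencies gives no invariance on which to base a permutation test.

Bounliphone et al. (2015) proposed testing the sign of the difference $\Delta$ between two HSIC values. Their main theorem (Theorem 4) states that the two empirical HSICs are jointly asymptotically normal. This calibrates a test at each fixed distribution for which the asymptotic variance $\sigma^2$ of the difference is positive. Their statistic is an unbiased estimator, but the test need not be unbiased or hold its level (Section 5).

We replace the limit law by an exact one. For all $m\ge4$, all distributions and all levels $\alpha$, the rejection probability of our test is below, equal to or above $\alpha$ according as $\Delta$ is negative, zero or positive. Its power is arbitrarily close to that of the Gaussian test with known $\sigma$ once $|\Delta|+\sigma/\sqrt m$ exceeds a sufficiently large multiple of
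$$\omega/m+m^{-3/2}.$$
Here $\omega$ is a bounded second-order parameter, unknown to the test, which can be very small in rich feature spaces.

We know of no earlier test of relative dependence that is both exactly unbiased and efficient, even for $\sigma>0$. Efficiency of the HSIC estimator is known (Dette & Han, 2026). Vanishing variance in model comparison has been treated asymptotically by Shi (2015), Schennach & Wilhelm (2017) and Brück et al. (2023).

The closest finite-sample results concern bounded means. Schlag (2008) obtains exact tests by randomization. Romano & Wolf (2000), Ming et al. (2026) and Martinez-Taboada & Ramdas (2026) combine guaranteed coverage with efficiency, and Zhu & Duchi (2026) study validity through leave-one-out duality. These methods apply to HSIC through disjoint quadruples of observations. Their resolution is then governed by the full variance of the U-statistic kernel, and generally stays of order $m^{-1/2}$ even when $\sigma=0$.

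Our construction borrows the differential equation and the leave-out argument of Stein (1972), and uses them to build a probability density.

## 2 Definitions and background on HSIC

Let $W_i=(X_i,Y_i,Z_i)$, $i=1,\dots,m$, be i.i.d. with law $P$, where $m\ge4$. Let $k,l,d$ be fixed measurable positive definite kernels on the three domains, with values in $[0,1]$ and separable RKHSs. We write $\lesssim$ and $\asymp$ for inequalities up to absolute constants. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

**Definition 1** (Gretton et al., 2005). $HSIC^{XY}$ is the squared Hilbert-Schmidt norm of the cross-covariance operator $C_{xy}$, and likewise for $HSIC^{XZ}$.

**Problem 1.** With $\Delta=HSIC^{XY}-HSIC^{XZ}$, test $\Delta\le0$ against $\Delta>0$.

Unlike Bounliphone et al., we allow either HSIC to vanish.

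Put $\mathbf k_i=k(X_i,\cdot)$ and $\mathbf l_i=l(Y_i,\cdot)\oplus d(Z_i,\cdot)$. A tensor $\mathbf k\otimes\mathbf l$ has an $XY$ part and an $XZ$ part. Let $B(\cdot,\cdot)$ be the inner product of the $XY$ parts minus that of the $XZ$ parts. Define
$$\Xi_{ij}=\tfrac12(\mathbf k_i-\mathbf k_j)\otimes(\mathbf l_i-\mathbf l_j),\qquad q_{1234}=\tfrac13\{B(\Xi_{12},\Xi_{34})+B(\Xi_{13},\Xi_{24})+B(\Xi_{14},\Xi_{23})\}.\tag{1}$$
Expanding shows that $q$ is the difference of the two U-statistic kernels of Song et al. (2012, Theorem 3), and $|q|\le2$. Its average over quadruples is the unbiased estimator $\hat\Delta=HSIC_m^{XY}-HSIC_m^{XZ}$.

Let $\eta_i^\circ=(\mathbf k_i-E\mathbf k_i)\otimes(\mathbf l_i-E\mathbf l_i)$ and $\Gamma=E\eta_i^\circ$. The first two projections of $q$ are
$$q_1(W_1)=\tfrac12B(\eta_1^\circ+\Gamma,\Gamma),\qquad q_2(W_1,W_2)=\tfrac13B(\Xi_{12},\Gamma)+\tfrac16B(\eta_1^\circ+\Gamma,\eta_2^\circ+\Gamma).$$
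Our two parameters are
$$\sigma^2=16\operatorname{Var}q_1,\qquad \omega^2=HSIC^{XY}+HSIC^{XZ}+E\,B(\eta_1^\circ,\eta_2^\circ)^2.$$
In terms of centered kernels, the last term is $E[\tilde k^2(\tilde l-\tilde d)^2]$. Since $\|\Gamma\|\le\omega$,
$$\sup|q_1|\lesssim\omega,\qquad Eq_2^2\lesssim\omega^2.\tag{2}$$

For index sets $I$ of size four and $J$ of size at most four, put
$$a_I=q_I\Big/\binom{m-1}{3},\qquad r_J=\sum_{I\supseteq J}a_I,\qquad u=r_\emptyset=\frac{m\hat\Delta}4,\qquad v=\sum_ir_i^2.$$
The usual variance estimate is $\hat\sigma^2=16(v/m-\hat\Delta^2)$. The p-value of Bounliphone et al. is
$$p_0=\bar\Phi(\sqrt m\hat\Delta/\hat\sigma)=\bar\Phi\big(u/\sqrt{v-16u^2/m}\big).$$
A ratio with zero denominator is read as $0$ or $\pm\infty$, according to its numerator.

## 3 An exact test of relative dependence

We first state the main result and construct the test. We then prove that it is exact, determine its power, and show that its resolution cannot be improved.

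### 3.1 Exact distribution and test

**Theorem 1 (Exact distribution and power).** There is a randomized statistic $p^*\in[0,1]$, computable from the Gram matrices in expected $O(m^2)$ operations, with the following properties for all $m\ge4$, all kernels as above and all $P$.

**(a)** For every $\alpha\in(0,1)$, $\Pr(p^*\le\alpha)-\alpha$ has the sign of $\Delta$. In particular, $p^*$ is exactly uniform if $\Delta=0$.

**(b)** For every sample and every $t>0$,
$$\Pr(|p^*-p_0|>t\mid\text{sample})\lesssim\frac1{t\hat\sigma\sqrt m}.$$

**(c)** For $\alpha,\gamma\in(0,1)$ there is a constant $K$, depending only on $\alpha$ and $\gamma$, such that
$$|\Delta|+\frac\sigma{\sqrt m}\ge K\Big(\frac\omega m+\frac1{m^{3/2}}\Big)\quad\Longrightarrow\quad\Big|\Pr(p^*\le\alpha)-\Phi\Big(\frac{\sqrt m\Delta}\sigma-z_\alpha\Big)\Big|\le\gamma.$$

**Remark 1.** By (c), the power is at least $1-\beta-\gamma$ whenever
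$$\Delta\ge\max\{(z_\alpha+z_\beta)\sigma/\sqrt m,\ K(\omega/m+m^{-3/2})\}.$$
Randomization is necessary for (a), since a deterministic p-value is discrete when $P$ has finite support. Remark 2 gives a deterministic test with guaranteed level.

The construction has four ingredients.

**Leave-out statistics.** For $|I|\le4$, define
$$u(I)=\sum_{I'\cap I=\emptyset}a_{I'},\qquad \rho_j(I)=\sum_{I'\ni j,\ (I'\setminus\{j\})\cap I=\emptyset}a_{I'},\qquad v(I)=\sum_{j\notin I}\rho_j(I)^2,$$
$$\eta_i(I)=\frac1{m^2}\sum_{j,j'\notin I}(\mathbf k_i-\mathbf k_j)\otimes(\mathbf l_i-\mathbf l_{j'}),\qquad\bar\eta(I)=\frac1m\sum_{i\notin I}\eta_i(I),$$
$$M_{ij}(I)=B(\eta_i(I),\eta_j(I)),\qquad w(I)=\frac1m+\|\bar\eta(I)\|^2+\frac1{m^2}\sum_{i,j\notin I}M_{ij}(I)^2.$$
The triple $\zeta(I)=(u(I),v(I),w(I))$ depends only on observations outside $I$. We omit the argument when $I=\emptyset$.

For any function $G$ of $I$, put $\nabla_JG=\sum_{I\subseteq J}(-1)^{|J\setminus I|}G(I)$. Then $G(I)=\sum_{J\subseteq I}\nabla_JG$, and inclusion-exclusion gives $\nabla_Ju=(-1)^{|J|}r_J$.

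**Scales.** Let $A\ge1$ be an absolute constant, to be fixed in Section 3.2. Define the following functions of $\zeta$:
$$b=\Big(w^6+\frac{v^3}{m^3}+\frac{u^4}{m^4}\Big)^{1/12},\qquad s=(v^2+b^2u^2+b^4)^{1/4},\qquad x=\frac us,\qquad\varepsilon=\frac bs,\qquad\delta=A\varepsilon.$$
We have $1/m\le w\le b^2\lesssim1$, $v\le mb^4$ and $|u|\le mb^3$. Hence
$$\varepsilon\le1,\qquad s^2\le2mb^4,\qquad m^{-1/2}\lesssim b\varepsilon,\qquad0\le1-v/s^2\le\varepsilon^2(1+x^2).\tag{3}$$

**A Stein solution.** Let $c_\delta(y)=\delta/\{\pi(\delta^2+y^2)\}$ be the Cauchy density. Adding Cauchy noise to $p$ and reflecting into $[0,1]$ gives the density
$$Q_t(p,\delta)=\sum_{n\in\mathbb Z}\{c_\delta(t-p+2n)+c_\delta(t+p+2n)\}=1+2\sum_{j\ge1}e^{-\pi j\delta}\cos(\pi jt)\cos(\pi jp).$$
It integrates to one over $[0,1]$ in either $t$ or $p$. Put
$$f_t(x,\delta)=\frac1{\varphi(x)}\int_0^{\bar\Phi(x)}\{Q_t(p,\delta)-1\}\,dp,\qquad F_t(\zeta)=\frac{f_t(x,\delta)}s.$$
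Write $Q_t=Q_t(\bar\Phi(x),\delta)$ and $f_t'=\partial_xf_t$. Then
$$xf_t-f_t'=Q_t-1,\qquad\int_0^1f_t\,dt=\int_0^1f_t'\,dt=0.\tag{4}$$
Summing the Fourier series gives, with $p=\bar\Phi(x)$,
$$f_t=\frac{S(p+t)+S(p-t)}{\pi\varphi(x)},\qquad S(y)=\arctan\frac{\sin\pi y}{e^{\pi\delta}-\cos\pi y}.\tag{5}$$

**A random index set.** Let $\lambda$ be the probability distribution on singletons and pairs that is proportional to the weights
$$\{i\}:\ \frac1m+\frac{r_i^2}{v+w}+\frac{\sum_jM_{ij}^2}{m^2w},\qquad\qquad\{i,j\}:\ \frac{M_{ij}^2}{m^2w}.$$
These weights sum to at most 4. Choose $n$ uniformly from $\{1,2,3,4\}$, and let $\Lambda$ be the law of the union of $n$ independent draws from $\lambda$.

For $1\le|J|\le4$, put
$$e_J(t)=r_J\,\nabla_J\{F_t(\zeta(\cdot))\}+\mathbf 1_{\{|J|=1\}}\,r_J^2f_t'/s^2,$$
and put $e_J=0$ for larger $J$.

**Algorithm 1.** Draw $J\sim\Lambda$. Then draw $p^*$ from
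$$\pi_J(t)=Q_t+(1-v/s^2)f_t'+e_J(t)/\Lambda(J),\qquad0\le t\le1.\tag{6}$$

By (4), $\pi_J$ integrates to one. The main work is to show that it is nonnegative for every sample.

### 3.2 The test is exactly unbiased

The proof of Theorem 1 uses four deterministic lemmas. Their implied constants do not depend on $A$.

For $1\le|J|\le4$, let $\theta(J)$ be the maximum of $\prod_n\lambda(J_n)^{1/2}$ over all lists of singletons and pairs with union $J$. Removing redundant members shows that the maximum is attained by a list of length at most four. Thus
$$\theta(J)\theta(J')\le\theta(J\cup J'),\qquad m^{-|J|/2}\lesssim\theta(J)\le1,\qquad\theta(J)^2\le4\Lambda(J).\tag{7}$$
Write $\theta_i=\theta(\{i\})$ and
$$[G]=\max_{1\le|J|\le4}\|\nabla_JG\|/\theta(J).$$

**Lemma 1 (Product and chain rules).**

(i) If $G$ is Hilbert space valued, then $[\|G\|^2]\lesssim\|G(\emptyset)\|\,[G]+[G]^2$.

(ii) Let $G$ be $\mathbb R^4$-valued with $[G]\lesssim1$. Suppose the derivatives of a smooth function $\Psi$ of orders $1,\dots,|J|$ are bounded by $T$ on the convex hull of the values of $G$. Then $|\nabla_J\Psi(G)|\lesssim T\theta(J)$.

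*Proof.* Part (i) follows from (7) and the identity
$$\nabla_J\|G\|^2=\sum_{J_1\cup J_2=J}\langle\nabla_{J_1}G,\nabla_{J_2}G\rangle.$$

For (ii), put $\tilde G(\tau)=\sum_{J'\subseteq J}\nabla_{J'}G\prod_{i\in J'}\tau_i$ for $\tau\in[0,1]^J$. This multi-affine extension takes values in the convex hull. The difference $\nabla_J\Psi(G)$ is the integral over the cube of $(\prod_{i\in J}\partial_{\tau_i})\Psi(\tilde G)$. By the chain rule, the integrand is at most a constant times $T$ times a sum of boundedly many products $\prod_n\|\nabla_{J_n}G\|$. Each product has at most four factors, with nonempty $J_n$ whose union is $J$. Now apply (7). ∎

**Lemma 2 (Effect of deleting observations).** We have
$$|r_i|\lesssim\min\{\sqrt w,\sqrt{v+w}\,\theta_i\},\qquad|r_{ij}|\lesssim\sqrt w\,\theta(\{i,j\}),\qquad|r_J|\lesssim m^{1-|J|/2}\theta(J).\tag{8}$$
Moreover,
$$[u]\lesssim\sqrt{v+w},\qquad[v]\lesssim\sqrt{w(v+w)},\qquad[w]\lesssim\sqrt{w/m},\qquad|w(I)-w|\lesssim1/m.$$

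*Proof.* On the full sample, $m^{-1}\sum_j\Xi_{ij}=(\eta_i+\bar\eta)/2$ and $m^{-2}\sum_{i,j}\Xi_{ij}=\bar\eta$. Averages over distinct indices differ from unrestricted averages by $O(1/m)$. So (1) gives
$$r_i=\tfrac12B(\eta_i+\bar\eta,\bar\eta)+O(1/m),$$
$$(m-1)r_{ij}=B(\Xi_{ij},\bar\eta)+\tfrac12B(\eta_i+\bar\eta,\eta_j+\bar\eta)+O(1/m).$$
Hence $|r_i|\lesssim\sqrt w$ and $|r_{ij}|\lesssim(|M_{ij}|+\sqrt w)/m$. Counting quadruples gives $|r_J|\lesssim m^{1-|J|}$. Together with the definition of $\lambda$, these bounds prove (8). In particular $|r_J|\lesssim\sqrt w\,\theta(J)$ whenever $|J|\ge2$, and the bound on $[u]$ follows.

*The statistic $v$.* Write $v(I)=\|\rho(I)\|^2-\sum_{j\in I}\rho_j(I)^2$. The difference $\nabla_J\rho_j$ equals $(-1)^{|J|}r_{J\cup\{j\}}$ if $j\notin J$, and vanishes otherwise. Therefore
$$\|\nabla_{\{i\}}\rho\|^2\lesssim m^{-2}\sum_jM_{ij}^2+w/m\lesssim w\theta_i^2.$$
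For $|J|\ge2$ we have $\|\nabla_J\rho\|^2\lesssim m^{1-2|J|}\lesssim w\theta(J)^2$. Thus $[\rho]\lesssim\sqrt w$, and Lemma 1(i) gives $[\|\rho\|^2]\lesssim\sqrt{vw}+w$.

Applying $\nabla_J$ to the second part of $v(I)$ gives $\sum_{j\in J}\nabla_{J\setminus\{j\}}(\rho_j^2)$. This is a sum of boundedly many terms $\pm r_{J_1}r_{J_2}$ with $J_1\cup J_2=J$ and $J_1\cap J_2\ne\emptyset$. Either the term is $r_j^2$, or one of the two sets has at least two elements. In both cases (7) and (8) bound it by a constant times $\sqrt{w(v+w)}\,\theta(J)$.

*The statistic $w$.* The function $w(I)-1/m$ is a sum of two expressions $m^{-n}\sum_{j_1,\dots,j_n\notin I}(\text{bounded term})$, with $n=6$ and $n=10$. Only tuples containing $J$ contribute to $\nabla_Jw$, so $|\nabla_Jw|\lesssim m^{-|J|}$. This gives $|w(I)-w|\lesssim1/m$. It also gives $|\nabla_Jw|\lesssim\sqrt{w/m}\,\theta(J)$ for $|J|\ge2$.

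Deleting one observation $i$ removes a row and a column of $M$, and changes $\bar\eta$ and each remaining entry of $M$ by $O(1/m)$. Hence
$$|\nabla_{\{i\}}w|\lesssim\frac{\sqrt w}m+\frac1{m^2}\sum_jM_{ij}^2\lesssim\frac{\sqrt w}m+\frac1{m^{3/2}}\Big(\sum_jM_{ij}^2\Big)^{1/2}\lesssim\sqrt{w/m}\,\theta_i.\qquad∎$$

**Lemma 3 (Relative bounds for the Stein solution).** For $i+j\le4$, all real $x$, all $\delta>0$ and all $t\in[0,1]$,
$$|\partial_x^i(\delta\partial_\delta)^jf_t|\lesssim(1+|x|)^{-1-i}\,(1+1/\delta)^{(i-2)_+}\,Q_t/\delta.$$

*Proof.* Direct differentiation gives $|\partial_y^i(\delta\partial_\delta)^jc_\delta|\lesssim\delta^{-i}c_\delta$ for $i,j\le4$. Summing,
$$|\partial_p^i(\delta\partial_\delta)^jQ_t(p,\delta)|\lesssim\delta^{-i}Q_t(p,\delta).\tag{9}$$
We claim that $\tilde c=(\delta\partial_\delta)^jc_\delta$ satisfies, for every $h>0$,
$$\int_{-h}^h|\tilde c(y+y')-\tilde c(y)|\,dy'\lesssim h^2c_\delta(y)/\delta.\tag{10}$$
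If $2h\le(\delta^2+y^2)^{1/2}$, then $c_\delta(y+y')\le4c_\delta(y)$ on the interval, and the mean value theorem applies. Otherwise the integral is $\lesssim1+hc_\delta(y)$, while $h^2c_\delta(y)/\delta\ge1/(4\pi)$ and $h\ge\delta/2$. This proves (10). By summation, (10) also holds with $Q_t(\cdot,\delta)$ in place of $c_\delta$.

Since $f_{1-t}(-x,\delta)=-f_t(x,\delta)$ and $Q_{1-t}(1-p,\delta)=Q_t(p,\delta)$, we may assume $x\ge0$. Put
$$f=(\delta\partial_\delta)^jf_t,\qquad g=(\delta\partial_\delta)^j(Q_t-1),\qquad R(x)=\frac{\bar\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy.$$
The integral formula gives $|R^{(i)}|\lesssim(1+x)^{-1-i}$.

As a function of $p$, $(\delta\partial_\delta)^j(Q_t(p,\delta)-1)$ has integral zero over $[0,1]$. So (10) with $h=1$ gives $|g|\lesssim Q_t/\delta$. With $h=\bar\Phi(x)$ it gives
$$|f-gR|\lesssim\frac{\bar\Phi(x)^2}{\varphi(x)}\frac{Q_t}\delta\lesssim\varphi(x)\frac{Q_t}\delta.$$

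Iterating $f'=xf-g$ gives $f^{(i)}=P_if+\sum_{n=0}^{i-1}P_{in}g^{(n)}$, where the $P$'s are fixed polynomials in $x$. The same formula holds for $R$, with $g\equiv1$. Therefore
$$f^{(i)}=gR^{(i)}+P_i\,(f-gR)+\sum_{n=1}^{i-1}P_{in}g^{(n)}.$$
For $n\ge1$, (9) bounds $|g^{(n)}|$ by a polynomial in $x$ times $\varphi(x)(1+1/\delta)^{n-1}Q_t/\delta$. The factors $\varphi(x)$ absorb all the polynomials. ∎

**Lemma 4 (Small remainder).** For $1\le|J|\le4$, we have $|e_J(t)|\lesssim Q_t\,\theta(J)^2/A$.

*Proof.* Let $\zeta'=(u',v',w')$ range over the convex hull of the points $\zeta(I)$, and write $b',s',x',\delta'$ for the scales at $\zeta'$. Unprimed scales refer to the full sample and are held fixed.

*Step 1: the scales are stable.* Lemma 2 and $w,w'\ge1/m$ give
$$|u'-u|\lesssim\sqrt w,\qquad|\sqrt{v'}-\sqrt v|\lesssim\sqrt w,\qquad w'\asymp w.$$
In $b^2\asymp w+\sqrt{v/m}+(|u|/m)^{2/3}$, the last two terms therefore change by $O(w)$. Hence $b'\asymp b$. From $s\asymp\sqrt v+\sqrt{b|u|}+b$ we then get $s'\asymp s$.

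*Step 2: rescaling.* Put
$$\xi=u'/s,\qquad y=(\varepsilon u'/s,\ v'/s^2,\ w'/b^2).$$
Evaluated at $\zeta(I)$, these are functions of $I$. By Lemma 2 and (3),
$$[\xi]\lesssim1,\qquad[y]\lesssim\varepsilon.$$
Over the hull, $y$ is bounded, and both $\xi$ and $y$ vary by $O(\varepsilon)$. With $\vartheta=s^2/(mb^4)\le2$,
$$(b'/b)^{12}=y_3^6+(\vartheta y_2)^3+(\vartheta y_1)^4,\qquad(s'/s)^4=y_2^2+(b'/b)^2y_1^2+\varepsilon^4(b'/b)^4.$$
Both expressions are $\asymp1$ by Step 1. So $\log s'$ and $\log\delta'$, as functions of $y$, have bounded derivatives of orders one to four on the hull.

Because $\varphi(x')(1+|x'|)$ is bounded, $\bar\Phi(x')$ varies by $O(\varepsilon)$ over the hull. As $\delta\ge\varepsilon$, (9) yields $Q_t(\bar\Phi(x'),\delta')\asymp Q_t$.

*Step 3: derivatives.* Treat $\xi$ and $y$ as separate variables, and write
$$F_t(\zeta')=\Psi(\xi,y)=\frac1{s'(y)}\,f_t\Big(\frac{s\xi}{s'(y)},\delta'(y)\Big).$$
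A derivative in $\xi$ produces a bounded multiple of $\partial_x$. A derivative in $y$ produces bounded multiples of $1$, $x\partial_x$ and $\delta\partial_\delta$. By Lemma 3 and Step 2, the derivatives of $\Psi$ of order $n\le4$ on the hull are
$$\lesssim T\varepsilon^{-(n-2)_+},\qquad\text{where }T=\frac{Q_t}{s\delta}=\frac{Q_t}{Ab}.$$

*Step 4: the bound.* Suppose $|J|=n\ge2$. Then (3), (8) and $b\lesssim1$ give $|r_J|\lesssim b\varepsilon^{n-2}\theta(J)$. Lemma 1(ii) gives $|\nabla_JF_t|\lesssim T\varepsilon^{2-n}\theta(J)$. The product is $\lesssim bT\theta(J)^2$, as required.

Suppose $J=\{i\}$. We have $\nabla_{\{i\}}\xi=-r_i/s$, and $\partial_\xi\Psi=f_t'/s$ at the full sample. Taylor's theorem gives
$$|\nabla_{\{i\}}F_t+r_if_t'/s^2|\lesssim T(\varepsilon\theta_i+\theta_i^2).$$
Multiplying by $|r_i|\lesssim\min(s\theta_i,b)$ gives $|e_J|\lesssim bT\theta_i^2$. ∎

*Proof of Theorem 1(a), (b) and the cost.* By (3) and Lemma 3, $|(1-v/s^2)f_t'|\lesssim Q_t/A$. By (7) and Lemma 4, $|e_J|/\Lambda(J)\lesssim Q_t/A$. We can therefore fix an absolute constant $A$ such that
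$$\tfrac12Q_t\le\pi_J(t)\le\tfrac32Q_t\tag{11}$$
for all samples, $J$ and $t$. Thus Algorithm 1 is well defined.

*Part (a).* Average (6) over $J$, and use (4) and $uF_t=xf_t$. The density of $p^*$ given the sample is
$$1+\sum_{0\le|J|\le4}r_J\nabla_JF_t=1+\sum_{|I|=4}a_IF_t(\zeta(I)).$$
Each $a_I$ is independent of $\zeta(I)$, and $\sum_IEa_I=m\Delta/4$. For fixed $m$, $F_t(\zeta(I))$ is bounded, since $\zeta(I)$ lies in a compact set on which $w\ge1/m$. Consequently
$$\Pr(p^*\le\alpha)=\alpha+\frac{m\Delta}4\,E\int_0^\alpha F_t(\zeta(\{1,2,3,4\}))\,dt.$$
The function $S$ in (5) is odd, has period 2 and is positive on $(0,1)$. So for $p,\alpha\in(0,1)$,
$$\pi\varphi(x)\int_0^\alpha f_t\,dt=\int_{p-\alpha}^{p+\alpha}S=\int_{|p-\alpha|}^{\min(p+\alpha,\,2-p-\alpha)}S>0.$$
This proves (a).

*Part (b).* Reflection into $[0,1]$ does not increase distances. So (11) and the Cauchy tail bound give
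$$\Pr(|p^*-\bar\Phi(x)|>t\mid\text{sample})\le\delta/t.\tag{12}$$
We have $p_0=\bar\Phi(x/\sqrt{1-D})$, where $D=1-v/s^2+16x^2/m\in[0,1]$. By (3), $D\lesssim\varepsilon^2(1+x^2)$.

If $D\le1/2$, then $|p_0-\bar\Phi(x)|\lesssim\varphi(x)|x|D\lesssim\varepsilon^2$. Otherwise this difference is at most $\bar\Phi(|x|)\lesssim(1+x^2)^{-1}\lesssim\varepsilon^2$. The probability in (b) is therefore $\lesssim\varepsilon/t$. Finally, $\varepsilon\lesssim v^{-1/2}\le4/(\hat\sigma\sqrt m)$.

*Cost.* We count real arithmetic, uniform random draws, and evaluations of elementary functions and $\Phi$ as single operations. The algorithm needs $\zeta(I)$ for at most 16 sets $I$. For each of them:

- The values $\rho_j(I)$, $j\notin I$, and hence $u(I)$ and $v(I)$, come from the row sums of the HSIC kernels on the retained sample. These cost $O(m^2)$ (Song et al., 2012, Section 2.5).
- Let $\mathbf K_c,\mathbf L_c,\mathbf D_c$ be the doubly centered Gram matrices of that sample. Then $M(I)=(1-|I|/m)^4\,\mathbf K_c\odot(\mathbf L_c-\mathbf D_c)$. The same formula with a plus sign gives the inner products of the $\eta_i(I)$. So $w(I)$ costs $O(m^2)$.

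Tabulating $\lambda$ costs $O(m^2)$, after which $\Lambda(J)$ costs $O(1)$. By (4) and (5), each evaluation of $\pi_J$ costs $O(1)$. By (11), rejection sampling from $Q_t$ needs $3/2$ proposals on average. ∎

### 3.3 The test attains Gaussian power

*Proof of Theorem 1(c).* Put $\mu=m\Delta/4$, $\nu=\sqrt m\sigma/4$ and $\kappa=\omega+m^{-1/2}$. Consider any sequence of sample sizes, kernels and distributions along which
$$(|\mu|+\nu)/\kappa\to\infty,\qquad\mu/\nu\to h\in[-\infty,\infty].$$
By a subsequence argument, it suffices to show that $\Pr(p^*\le\alpha)\to\Phi(h-z_\alpha)$.

*The statistic $w$.* The quantity $\max_i\|\eta_i-\eta_i^\circ\|$ is at most a constant times the sum of the errors of the two empirical feature means. Its second moment is thus $O(1/m)$. The diagonal of $M$ contributes $O(1/m)$ to $w$. Hence $Ew\lesssim\kappa^2$.

*The statistic $u$.* In the decomposition of Hoeffding (1948), the component of order $n$ of $\hat\Delta$ has variance $O(m^{-n})$ times the second moment of the $n$th projection. By (2),
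$$u=\mu+\sum_i\{q_1(W_i)-\Delta\}+O_P(\kappa).\tag{13}$$
The sum has variance $\nu^2$, and its terms are $O(\kappa)$.

*The statistic $v$.* Given $W_i$, $r_i$ is a U-statistic of order three with mean $q_1(W_i)$. The same decomposition gives $E\sum_i\{r_i-q_1(W_i)\}^2\lesssim\kappa^2$. For $v_0=\sum_iq_1(W_i)^2$ we have $Ev_0=\nu^2+m\Delta^2$. Unless $v_0=0$ almost surely,
$$E(\sqrt{v_0}-\sqrt{Ev_0})^2\le\operatorname{Var}(v_0)/Ev_0\le\sup q_1^2\lesssim\kappa^2.$$
Since $m\Delta^2\lesssim|\mu|\kappa$, it follows that
$$\sqrt v=\nu+o_P(|\mu|+\nu).\tag{14}$$

*Conclusion.* If $h$ is finite, then $\kappa/\nu\to0$. Lindeberg's theorem, (13) and (14) give $u/\nu\Rightarrow\mathcal N(h,1)$ and $\sqrt v/\nu\to1$ in probability. If $h$ is infinite, then $u/\mu\to1$ and $\sqrt v/|\mu|\to0$ in probability.

In either case $N=|u|+\sqrt v$ satisfies $N=O_P(|\mu|+\nu)$ and $\sqrt w=o_P(N)$. Using $1/m\le w$,
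$$b\le\sqrt w+(N\sqrt w)^{1/2}+(Nw)^{1/3}=o_P(N).$$
Also $s^2\gtrsim v+b|u|+b^2\ge bN$, so $\varepsilon^2\lesssim b/N\to0$ in probability. By (12), $p^*-\bar\Phi(x)\to0$ in probability.

For finite $h$, $s/\nu\to1$ in probability, so $x\Rightarrow\mathcal N(h,1)$. For infinite $h$, $s=o_P(|\mu|)$, so $x\to h$ in probability. ∎

**Remark 2 (A deterministic test).** Fix $0<\alpha'<\alpha$, and reject when
$$\bar\Phi(x)+\delta\alpha/(\alpha-\alpha')\le\alpha'.$$
On this event, (12) gives $\Pr(p^*\le\alpha'\mid\text{sample})\ge\alpha'/\alpha$. By Theorem 1(a), the event has probability at most $\alpha$ under every null distribution. The proof above shows that this test satisfies (c) with $\alpha'$ in place of $\alpha$.

**Remark 3 (Efficiency).** Let $\Delta(P_0)=0$ and $\sigma(P_0)>0$. Let $dP_m=(1+g/\sqrt m)\,dP_0$, with $g$ bounded and centered, and suppose $\sqrt m\Delta(P_m)/\sigma(P_0)\to h>0$. The efficient influence function of $\Delta$ is $4(q_1-\Delta)$ (Dette & Han, 2026, Proposition 3.1). So no sequence of level-$\alpha$ tests has limiting power above $\Phi(h-z_\alpha)$ (van der Vaart, 1998, Theorem 25.44). Theorem 1(c) attains this bound.

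### 3.4 No test has a finer resolution

The next theorem also determines the dependence on the error probability. Call a test *exactly unbiased* at level $\alpha$ if its rejection probability minus $\alpha$ has the sign of $\Delta$ for every $P$.

**Theorem 2 (Minimax separation).** Let $\alpha\le1/10$ and $n=m/\log(1/\alpha)\ge56$. Let $n^{-1/2}\le\omega_0\le1$ and $0\le\sigma_0\le\omega_0$, and put
$$\Delta_*=\sigma_0/\sqrt n+\omega_0/n.$$
Let $\mathcal P$ be the set of distributions with $\sigma\le\sigma_0$ and $\omega\le\omega_0$.

(i) For any kernels there is an exactly unbiased level-$\alpha$ test, not depending on $\sigma_0$ or $\omega_0$, with power at least $1-\alpha$ at every $P\in\mathcal P$ with $\Delta\ge C\Delta_*$. Here $C$ is an absolute constant.

(ii) If all three kernels are $(1+xx')/2$ on $[-1,1]$, every level-$\alpha$ test has power less than $1-\alpha$ at some $P\in\mathcal P$ with $\Delta\ge\Delta_*/32$.

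*Proof.* (i) We use the standard device of voting over blocks. Take $N=\lceil13\log(1/\alpha)\rceil$ disjoint blocks of size $\lfloor m/N\rfloor$. This size is at least 4 and is $\asymp n$. Count the blocks on which $p^*\le1/2$.

By Theorem 1(a), the count is binomial, and its success probability minus $1/2$ has the sign of $\Delta$. The randomized one-sided binomial test of size $\alpha$ is therefore exactly unbiased.

Since $n^{-3/2}\le\omega_0/n$, Theorem 1(c) makes the success probability at least $0.9$ when $\Delta\ge C\Delta_*$. By Hoeffding's inequality, the threshold $0.7N$ has both error probabilities at most $e^{-0.08N}\le\alpha$. The size-$\alpha$ binomial test is at least as powerful.

(ii) Let $X$ be a fair sign, and let $V\in[-1,1]$ be independent of $X$. With $a=\omega_0$, put
$$Y=X(a+V)/2,\qquad Z=X(a-V)/2.\tag{15}$$
The two HSICs are $(a\pm EV)^2/16$, and $B(\eta_1^\circ,\eta_2^\circ)=a(V_1+V_2)/8$. Hence
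$$\Delta=aEV/4,\qquad\sigma^2=a^2\operatorname{Var}(V)/16.$$
If $|EV|<a$, both HSICs are positive and $\omega\le\omega_0$. We use two pairs of distributions satisfying this condition.

*First pair.* Under the alternative, $V\equiv t=1/(4n)$, so $\sigma=0$ and $\Delta=\omega_0/(16n)$. Under the null, $V=-1$ with probability $t$ and $V=t$ otherwise, so $EV=-t^2$. The Kullback-Leibler divergence of the alternative from the null is $-\log(1-t)\le1/(3n)$.

*Second pair, for $\sigma_0>0$.* Let $V=\pm\sigma_0/a$. The sign is fair under the null and has mean $1/(2\sqrt n)$ under the alternative. The alternative has $\sigma\le\sigma_0$ and $\Delta=\sigma_0/(8\sqrt n)$. The divergence is at most the $\chi^2$ divergence, which is $1/(4n)$.

By the Bretagnolle-Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-m\,\mathrm{KL}}$. For either pair this is at least $\frac12\alpha^{1/3}>2\alpha$. Choose the pair with the larger $\Delta$. ∎

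## 4 Extension to several HSIC statistics

Let $H_1,\dots,H_n$ be the HSICs of any pairs among jointly observed variables, with unbiased estimates $\hat H_j$. Fix weights $\beta_j$ and a number $\Delta_0$ with $|\Delta_0|\le\sum_j|\beta_j|$.

Take the direct sum of the $n$ tensor spaces, and form $\Xi$, $\eta$ and $\eta^\circ$ componentwise. Let $B=\sum_j\beta_j\langle\cdot,\cdot\rangle_j$. Subtract $\Delta_0$ from $q$, add $\Delta_0^2$ to $w$, and put
$$\omega^2=\sum_jH_j+\Delta_0^2+E\,B(\eta_1^\circ,\eta_2^\circ)^2.$$

**Corollary 1.** With these definitions, Theorem 1 holds for $\Delta=\sum_j\beta_jH_j-\Delta_0$. The constants now also depend on $n$ and the weights.

*Proof.* The proofs use only that $B$ is a bounded symmetric bilinear form. The shift changes $r_i$, $(m-1)r_{ij}$, $q_1$ and $q_2$ by $O(|\Delta_0|)$. The enlarged $w$ and $\omega$ absorb these changes in Lemma 2 and in (2). The rest is unchanged. ∎

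At the true value of $\Delta_0$, the statistic $\bar\Phi^{-1}(p^*)$ is exactly standard normal for every $m\ge4$ and every $P$. Inverting it gives confidence sets with exact coverage. When $\sigma>0$, part (b) and the consistency of $\hat\sigma$ show that it differs from $\sqrt m\sum_j\beta_j(\hat H_j-H_j)/\sigma$ by $o_P(1)$. When $\sigma=0$, $\sqrt m\sum_j\beta_j(\hat H_j-H_j)$ tends to zero in probability by (13). The joint normal limit of Bounliphone et al. follows by the Cramér-Wold device.

## 5 Examples

### 5.1 The asymptotic test can have size near one

In (15), take $a=1$ and $V\equiv t=m^{-2}$. Then $q$ is $t$ times the U-statistic kernel of $HSIC^{XX}=1/4$. Studentization cancels the factor $t$, so $p_0\to0$ in probability.

Now set $V=-1$ with probability $t$. This gives a null distribution with both HSICs positive. The law of the sample changes by at most $1/m$ in total variation. Hence
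$$\sup_{P:\,\Delta\le0}\Pr(p_0\le\alpha)\to1.$$
For $p^*$, this supremum equals $\alpha$ at every sample size. The contamination argument is the classical one of Bahadur & Savage (1956).

### 5.2 Resolving differences below $1/m$

Let each variable be uniform on $N$ categories, with kernel $\mathbf 1\{x=x'\}$. Suppose the cell probabilities of $(X,Y)$ and of $(X,Z)$ are $O(N^{-2})$.

The centered kernel is $\mathbf 1\{x=x'\}-1/N$, and the entries of $\Gamma$ are the cell probabilities minus $N^{-2}$. It follows that $\omega\lesssim N^{-1}$ and $\sigma\lesssim N^{-2}$.

For $N\asymp\sqrt m$, Theorem 1 detects differences of order $m^{-3/2}$. Both HSICs are themselves $O(1/m)$ here, so a guarantee with an additive $1/m$ term would at best resolve differences as large as the HSICs can be.

## 6 Conclusions

Relative dependence admits a quadratic-time test that is exactly unbiased at every level and sample size, with no non-degeneracy assumption. The test is asymptotically efficient, and its resolution is minimax optimal in the two parameters $\sigma$ and $\omega$ over the range of Theorem 2.

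The results have three limitations. We have not computed or optimized the absolute constant $A$, and we make no claim about numerical power at moderate sample sizes. The optimal dependence on very small error probabilities is attained by the block test of Theorem 2, which gives up the sharp efficiency constant. Finally, we have not shown that the term $m^{-3/2}$ is needed when $\omega\ll m^{-1/2}$.
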